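# LANDSCAPE-EQUIVALENT QUADRATIC RELAXATIONS FOR ARBITRARY NEIGHBORHOODS

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

A continuous relaxation is landscape equivalent to a discrete problem when the two have the same local minima. The LEMON relaxation has this property for moves that change one variable, and its degree grows with the order of the interactions. We prove landscape equivalence for every neighborhood, using only a quadratic on a cube. Given circuits that describe the energy and verify a move, we construct a quadratic whose dimension is linear in their size. Its local minima are exactly the embedded discrete local minima. All of them are strict and have their original energies, and the energy barriers between assignments are preserved to any prescribed accuracy. The neighborhood may be exponentially large and NP-hard to search. For max-$k$-cut with moves that change up to $R$ vertices, the dimension is $O(k(|V|+|E|))$ for every $R$. When a circuit can find an improving move, a second construction also makes every other KKT point a strict saddle. Finally, we show that quadratics need auxiliary variables already for $R=2$, and that no efficiently computable quadratic on a cube can represent a wider class of local optimality conditions.

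## 1 INTRODUCTION

**Local search.** The quality of a locally optimal assignment depends on the moves against which it has been tested. Changing one variable is a weak test. For maximum independent set (MIS), it certifies only maximality. In number partitioning, a good partition is usually improved by exchanging items rather than by moving one. Discrete solvers therefore use swaps and larger moves, and we ask whether a continuous objective can encode these stronger notions of optimality exactly.

**Continuous relaxations.** Banerjee et al. (2026) give a relaxation of Ising models whose local minima are the one-flip local minima. LEMON (Anonymous, 2027, Theorem 4.1) extends this result to multi-state energies by adding a concave attractor to the multilinear extension. It also concerns one-flip moves, and a factor on $n$ variables produces an extension of degree up to $n$ with exponentially many terms. The regularized Motzkin–Straus program has one local optimum for each maximal clique (Bomze, 1997). Miri et al. (2026) compile general factor models into programs of this type, but every assignment then becomes a local minimum.

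Less is known for larger moves. Mahdavi Pajouh et al. (2013) relate the local maxima of an MIS quadratic to Hamming neighborhoods of radius one and two. Sun et al. (2026) prove that projected gradient ascent on the standard MIS quadratic stalls at sets that a $(1,2)$-swap improves. They also note that their max-cut objective can stall where a two-flip move is available.

**Reductions to quadratic problems.** A polynomially searchable neighborhood reduces to one-flip max-cut (Schäffer & Yannakakis, 1991). Composing this reduction with a one-flip relaxation gives an objective whose local minima decode to discrete local minima. Such reductions are not required to be one-to-one or to preserve energies, and they do not cover neighborhoods that are hard to search. Murty & Kabadi (1987) and Ahmadi & Zhang (2022) encode an NP-hard question in the local minimality of a single point of a quadratic program. Landscape equivalence needs such a test at every assignment, together with control of all the remaining points.

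**Our approach.** We store an assignment, a proposed move, and its result in three groups of variables, called registers. A pointer selects the register from which the energy is read. Each register has a homogeneous consistency penalty, so it can be filled with valid contents, or emptied, at no penalty. This replaces the barrier of a multi-variable move by a descent path.

Several ingredients are borrowed. The encoding of a circuit by conflicting labels is the classical consistency graph, also used by Miri et al. (2026). Homogeneous penalties and radial shrinking appear in Murty & Kabadi (1987) and Ahmadi & Zhang (2022). Passing a solution between copies of a circuit under control bits comes from Krentel (1989) and Schäffer & Yannakakis (1991). The pointer uses LEMON's quadratic attractor.

**Contributions.**

- We prove landscape equivalence for arbitrary neighborhoods with a quadratic of linear dimension. Barrier heights are also preserved, up to an arbitrarily small error (Theorem 4.1).
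- For neighborhoods with a pivot rule, we obtain a quadratic whose second-order points are exactly the embedded local minima. Each is certified by its gradient (Theorem 5.1).
- We show that auxiliary variables are necessary, and we identify limits on any further extension (Propositions 4.2 and 4.3).

## 2 MULTI-STATE OPTIMIZATION

An assignment is a point $s\in\mathbb H=\prod_{i=1}^n[m_i]$, and $v_s$ denotes its one-hot encoding. All circuits are Boolean, with fan-in at most two. A *wire* is an input bit or a gate output, and the size of a circuit is its number of wires.

**Energies.** We write the energy as
$$\mathcal E(s)=\sum_\alpha c_\alpha\phi_\alpha(s),\qquad c_\alpha\in\mathbb R,$$
where the $\phi_\alpha(s)$ are the values of distinct wires of a *feature circuit* with input $v_s$. For max-$k$-cut, the features are $\mathbb 1\{s_i=a\}\,\mathbb 1\{s_j=a\}$ for edges $\{i,j\}$. Every factor energy considered by LEMON has this form, with the indicators of joint states as features and a circuit linear in the total table size. For number partitioning with integer data, the features can be the binary digits of the energy, which a circuit of polynomial size computes.

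**Neighborhoods.** A neighborhood assigns a set $\mathcal N(s)\subseteq\mathbb H$ to each $s$. A *verifier* is a circuit $C$ such that
$$s'\in\mathcal N(s)\iff C(v_s,v_{s'},y)=1\text{ for some bit string }y.$$
Every neighborhood has a verifier, and every move relation in NP has one of polynomial size. Swaps, and Hamming balls of any radius, have verifiers of size $O(\sum_i m_i)$.

**Local optimality.** We set
$$\operatorname{loc}_{\mathcal N}(\mathcal E)=\{s:\mathcal E(s')\ge\mathcal E(s)\text{ for all }s'\in\mathcal N(s)\}.$$
The margin $\gamma_{\mathcal N}(\mathcal E)$ is the least positive value of $\mathcal E(s)-\mathcal E(s')$ with $s'\in\mathcal N(s)$, or $+\infty$ if there is none. It is at least one for integer energies.

**Barriers.** Call $s$ and $s'$ adjacent if one is a neighbor of the other. The barrier $B_{\mathcal N}(s,s')$ is the least $\lambda$ such that $s$ and $s'$ are joined by a chain of adjacent assignments of energy at most $\lambda$. For a function $\mathcal H$ on a cube, $B_{\mathcal H}(x,x')$ is the infimum, over continuous paths from $x$ to $x'$, of the maximum of $\mathcal H$ on the path.

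## 3 CONTINUOUS RELAXATION

Both of our constructions are instances of one Hamiltonian, which we describe first without reference to circuits.

**Registers.** Let $J$ be a finite set of *registers*, with a successor map $j\mapsto j^+\ne j$. The registers have disjoint sets $U_j$ of at most $q$ *labels*, and each $U_j$ is partitioned into *blocks*. One block of each register consists of a single *scale label*. A symmetric, irreflexive *conflict* relation $\sim$ is given on $\bigcup_jU_j$. Distinct labels of the same block always conflict.

A *word* of register $j$ is a conflict-free set containing one label from each of its blocks. We identify words with their indicator vectors and denote the set of words by $W_j$. Two words are *compatible* if their union is conflict-free.

Each label $u$ has a variable $z_u\in[0,1]$. We write $z^j$ for the variables of register $j$, $t_j=t_j(z)$ for its scale variable, and $z(B)=\sum_{u\in B}z_u$. The consistency penalty is
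$$P(z)=\sum_{j\in J}\ \sum_{\text{blocks }B\subseteq U_j}(z(B)-t_j)^2+\sum_{\{u,v\}:\,u\sim v}z_uz_v. \tag{1}$$
It vanishes when the registers hold multiples of pairwise compatible words.

**Readouts.** Register $j$ carries two linear forms in $z^j$. The form $e_j$ reads its energy, and the sign of $r_j$ decides whether loading a word is favorable. The norm $\|\cdot\|_1$ of a form is that of its coefficient vector.

**Definition 3.1 (Admissible system).** These data are *admissible* with parameter $0<\varepsilon\le 1/(10|J|)$ if the following hold for every $j$.

- **(A1)** $\|e_j\|_1\le1$ and $\|r_j\|_1\le1$. Every non-scale label of $U_j$ has coefficient at most $-2\varepsilon$ in $e_j$.
- **(A2)** $|r_j(w)|\ge\varepsilon$ for all $w\in W_j$.
- **(A3)** If $w\in W_j$ and $w'\in W_{j^+}$ are compatible and $r_{j^+}(w')<0$, then $e_{j^+}(w')\le e_j(w)-6\varepsilon$.

**Hamiltonian.** The *pointer* consists of variables $\pi_j\in[0,1]$ for $j\in J$ and an idle variable $\pi_*\in[0,1]$. Put
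$$\sigma=\pi_*+\sum_{j\in J}\pi_j,\qquad \theta=\frac{\varepsilon^2}{100},\qquad K=\frac{100q^2}{\theta^2},$$
$$\ell_j(z)=e_j(z)+4-8t_j+3\varepsilon\sum_{i\in J\setminus\{j,j^+\}}t_i .$$
On the cube of all variables $x=(z,\pi)$, define the quadratic
$$H(x)=K\big[P(z)+(\sigma-1)^2\big]+\sum_{j\in J}\big[\pi_j\ell_j(z)+\varepsilon\pi_j(1-\pi_j)+\varepsilon t_jr_j(z)\big]. \tag{2}$$
The term $4-8t_j$ keeps the pointer away from empty registers. The last term of $\ell_j$ clears every register except the selected one and its successor.

For $w\in W_a$, let $x_w$ be the vertex with $z^a=w$, $\pi_a=1$, and all other coordinates zero. Let $x_\emptyset$ be the vertex whose only nonzero coordinate is $\pi_*=1$.

## 4 LANDSCAPE EQUIVALENCE

An *embedding* is a map $\iota:\mathbb H\to\{0,1\}^D$ whose first coordinates are $v_s$. We write $\operatorname{loc}(\mathcal H)$ for the set of local minima of $\mathcal H$ relative to $[0,1]^D$.

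**Theorem 4.1 (Landscape equivalence for arbitrary neighborhoods).** *Let the feature circuit of $\mathcal E$ and a verifier of $\mathcal N$ have total size $g$, and fix a real number $0<\delta\le\gamma_{\mathcal N}(\mathcal E)$. There are a quadratic $\mathcal H$ on $[0,1]^D$, with $D=O(g)$, and an embedding $\iota$ such that*
$$\mathcal H(\iota(s))=\mathcal E(s)\ \text{ for all }s,\qquad \operatorname{loc}(\mathcal H)=\{\iota(s):s\in\operatorname{loc}_{\mathcal N}(\mathcal E)\}. \tag{3}$$
*All local minima of $\mathcal H$ are strict. Whenever $B_{\mathcal N}(s,s')$ is finite,*
$$\big|B_{\mathcal H}(\iota(s),\iota(s'))-B_{\mathcal N}(s,s')\big|\le\delta. \tag{4}$$
*For rational data, $\mathcal H$ and $\iota$ are computable in polynomial time.*

The proof, given in Appendix A, first shows that a local minimum has exactly one nonempty register, which holds a word. At such a vertex, the successor register can be loaded along any compatible word with zero first-order change. For a word describing a move, the second-order change is negative exactly when the move improves the energy. One quadratic form therefore tests the whole neighborhood without listing it.

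**Global optimality.** Global minima are local minima on both sides of (3). Hence $\arg\min\mathcal H=\iota(\arg\min\mathcal E)$.

**Comparison with one-flip equivalence.** For the one-flip neighborhood, $\gamma_{\mathcal N}$ is LEMON's margin, and $\delta$ plays the role of its attractor slope. Even in this case, the theorem lowers the degree to two for interactions of any order. For integer number partitioning it replaces a sum over $k^n$ assignments by a quadratic of polynomial size, and item exchanges can be included. For max-$k$-cut, every Hamming radius $1\le R\le n$ is handled in dimension $O(k(|V|+|E|))$. When the $m_i$ are bounded, $\mathcal H$ has $O(g)$ monomials.

**Limits.** The degree cannot be lowered further, since every local minimum of an affine function on a cube is global. Unlike LEMON, we use auxiliary variables. The next result shows that a quadratic needs them.

**Proposition 4.2.** *There is a pairwise energy on $\{0,1\}^4$ with the following property. No quadratic on $[0,1]^4$ that agrees with it at the vertices has exactly its radius-two local minima as local minima.*

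The class of neighborhoods handled at polynomial size is also as large as possible.

**Proposition 4.3.** *Consider a family of instances for which a rational quadratic and an embedding satisfying (3) are computable in polynomial time. Then $\operatorname{loc}_{\mathcal N}(\mathcal E)=\operatorname{loc}_{\mathcal N'}(\mathcal E)$ for a neighborhood $\mathcal N'$ with a verifier of polynomial size.*

## 5 OPTIMIZATION AND CERTIFICATION

A point of the cube is a *KKT point* if no feasible direction has negative derivative. We call it a *second-order point* if, in addition, the Hessian is positive semidefinite on its fractional coordinates. Every local minimum is a second-order point. At a vertex, the *inward derivative* in a coordinate is the derivative along the corresponding edge of the cube.

In the construction for Theorem 4.1, every embedded assignment is a KKT point. This degeneracy can be removed when improving moves can be computed. A *pivot rule* is a circuit mapping $v_s$ to $v_{\nu(s)}$, where $\nu(s)=s$ for $s\in\operatorname{loc}_{\mathcal N}(\mathcal E)$, and otherwise $\nu(s)$ is a neighbor of lower energy. For rational data, swaps and Hamming balls of fixed radius have pivot rules of polynomial size.

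**Theorem 5.1 (Equivalence of second-order points).** *Let the feature circuit and a pivot rule have total size $g$, and fix a real number $0<\delta\le\gamma_{\mathcal N}(\mathcal E)$. There are a quadratic $\mathcal H$ on $[0,1]^D$, with $D=O(g^2)$, and an embedding $\iota$ that satisfy (3) and the following.*

1. *Every second-order point of $\mathcal H$ is $\iota(s)$ for some $s\in\operatorname{loc}_{\mathcal N}(\mathcal E)$.*
2. *At each such vertex $\iota(s)$, all inward derivatives are positive.*

*For rational data, $\mathcal H$ and $\iota$ are computable in polynomial time.*

Thus the vertices fixed by a projected gradient step are exactly the embedded local minima. Every other fixed point has a direction of negative curvature within its face, which can be read from a principal submatrix of the Hessian. For MIS with flips and $(1,2)$-swaps, this gives a quadratic without the stalling vertices identified by Sun et al. (2026).

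These conclusions allow local optimality to be decided from one gradient. Deciding whether a given independent set is maximum is coNP-complete. So, unless P = NP, they cannot be obtained in polynomial time for all the neighborhoods of Theorem 4.1.

## 6 CONCLUSION

Landscape equivalence holds for every efficiently verifiable neighborhood, and quadratic objectives suffice at every interaction order. Our results concern the landscape only. The penalty weights are large, and we claim no convergence rate for gradient methods. Finding better-conditioned constructions for particular neighborhoods remains open.

# Appendix

Appendix A analyzes admissible systems and proves Theorem 4.1. Appendix B proves Theorem 5.1, and Appendix C proves the two propositions.

## A LANDSCAPE PROOFS

Let $P_j$ be the sum of the terms of (1) that involve only register $j$, and let $G$ be the sum over $j$ in (2). For a direction $y$ supported on $U_j$,
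$$\nabla G(x)\cdot y=\pi_j\big(e_j(y)-8t_j(y)\big)+3\varepsilon\kappa_jt_j(y)+\varepsilon\big(r_j(z)t_j(y)+t_j(z)r_j(y)\big), \tag{5}$$
where $\kappa_j$ is the sum of $\pi_i$ over those $i\in J$ with $j\notin\{i,i^+\}$. By (A1), $\ell_j\ge3-8t_j\ge-5$ on the cube.

### A.1 ROUNDING A REGISTER

**Lemma A.1.** *Let $y\in\mathbb R^{U_j}$ be nonnegative, with $h=\|y\|_\infty>0$ and $P_j(y)\le(\theta h/2q)^2$. Then $\|y-hw\|_\infty\le\theta h$ for some $w\in W_j$.*

*Proof.* Put $\eta=\theta h/(2q)$. In each block $B$, choose a label $u_B$ with largest coordinate. Any other $v\in B$ satisfies $y_v^2\le y_vy_{u_B}\le\eta^2$. Since $|y(B)-t_j(y)|\le\eta$, we obtain $|y_{u_B}-t_j(y)|\le q\eta$. One chosen coordinate equals $h$, so all chosen coordinates are within $2q\eta=\theta h$ of $h$. A conflict between two chosen labels would contribute at least $(1-\theta)^2h^2>\eta^2$ to $P_j$. Hence the chosen labels form a word. □

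### A.2 LOCALIZATION AND THE VERTEX CRITERION

**Lemma A.2.** *In an admissible system, every second-order point of $H$ is $x_\emptyset$ or $x_w$ for some word $w$.*

*Proof.* Let $x=(z,\pi)$ be a second-order point, and put $h_j=\|z^j\|_\infty$.

*Step 1: the pointer.* We have
$$\partial_{\pi_*}H=2K(\sigma-1),\qquad \partial_{\pi_j}H=\ell_j+\varepsilon(1-2\pi_j)+2K(\sigma-1).$$
If $\sigma<1$, increasing $\pi_*$ gives descent. Thus $\sigma\ge1$. If $\pi_j>0$, then $\partial_{\pi_j}H\le0$, so $3-8t_j\le\ell_j\le\varepsilon$. Therefore
$$\pi_j>0\ \Longrightarrow\ h_j\ge t_j\ge\tfrac14. \tag{6}$$
If $\sigma>1$, then $\pi_*=0$ and some $\pi_j$ is positive, which gives $2K(\sigma-1)\le5+\varepsilon$. In all cases $1\le\sigma\le1+\theta$.

Transferring mass between two pointer coordinates has negative curvature, so at most one of them is fractional. It follows that $\pi_a=1$ for exactly one $a\in J\cup\{*\}$, and that the other pointer coordinates sum to at most $\theta$. Set $\ell_*=0$. For $b\ne a$, the inequalities $\partial_{\pi_a}H\le0\le\partial_{\pi_b}H$ give
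$$\ell_a\le\ell_b+2\varepsilon. \tag{7}$$

*Step 2: the supports.* Suppose $h_j>0$. By (6), $\pi_j\le4h_j$. For every $y\ge0$ supported on $U_j$, equation (5) then gives
$$\nabla G\cdot y\ge-(9\pi_j+2\varepsilon h_j)\|y\|_\infty\ge-37h_j\|y\|_\infty .$$
The direction $-z^j$ is feasible, $P_j$ is homogeneous, and the conflict terms between registers are nonnegative. Hence
$$0\ge\nabla H\cdot z^j\ge2KP_j(z^j)-37h_j^2 .$$
Thus $P_j(z^j)\le(\theta h_j/2q)^2$, and Lemma A.1 gives a word $w^j$ with $\|z^j-h_jw^j\|_\infty\le\theta h_j$.

Each block of register $j$ satisfies $|z(B)-t_j|\le\theta h_j/(2q)$. For $u\in U_j$, the squares in (1) therefore contribute at least $-\theta h_j$ to $\partial_uP$. If $u$ conflicts with a label $v$ such that $z_v\ge h_j/2$, then
$$\partial_uH\ge K(\tfrac12-\theta)h_j-37h_j>0,$$
which forces $z_u=0$.

Each label of $U_j\setminus w^j$ conflicts with the label of $w^j$ in its block, so the support of $z^j$ is exactly $w^j$. If $h_i\ge h_j>0$, a conflict between $w^i$ and $w^j$ would likewise force a coordinate in $w^j$ to vanish, which is impossible. The words of the nonzero registers are therefore pairwise compatible.

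*Step 3: the scales.* By Step 2, $P$ is constant on the line $z+\tau w^j$. Consequently,
$$H(x+\tau w^j)-H(x)=\tau D_j+\varepsilon r_j(w^j)\tau^2,\qquad D_j=\nabla G\cdot w^j.$$
Small negative values of $\tau$ are feasible, so $D_j\le0$.

If $j=a$, then (5) gives $D_a\le-7+5\varepsilon<0$. Positive values of $\tau$ must then be infeasible, so $h_a=1$.

If $j\ne a$, then $\pi_j\le4\theta h_j$ by Step 1, and
$$0\ge D_j\ge-9\pi_j+\varepsilon\big(2h_jr_j(w^j)-2\theta h_j\big)\ge h_j\big(2\varepsilon r_j(w^j)-37\theta\big).$$
Since $37\theta<2\varepsilon^2$, condition (A2) yields $r_j(w^j)<0$. The direction $w^j$ thus has negative curvature, so its support is not entirely fractional. Again $h_j=1$. In particular, $\|z^j-w^j\|_\infty\le\theta$ for every nonzero register.

*Step 4: at most one register is nonzero.* Suppose $a=*$. A nonzero register would have $\ell_j\le5-8(1-\theta)+3\varepsilon|J|<-2$, contrary to (7). Hence $z=0$, and (6) gives $x=x_\emptyset$.

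Now let $a\in J$. This register is nonzero by (6). A nonzero register $j\notin\{a,a^+\}$ would have $\kappa_j\ge1$, and hence $D_j\ge-9\theta+3\varepsilon-2\varepsilon>0$, which is impossible.

Suppose that register $b=a^+$ is nonzero. Then $w^a$ and $w^b$ are compatible and $r_b(w^b)<0$. Also,
$$\ell_a\ge e_a(w^a)-4-\theta,\qquad \ell_b\le e_b(w^b)-4+9\theta+3\varepsilon .$$
By (A3), $\ell_b-\ell_a\le-3\varepsilon+10\theta<-2\varepsilon$, contrary to (7). Only register $a$ remains. By (6), $\pi_j=0$ for $j\in J\setminus\{a\}$. We also have $\pi_*=0$, since otherwise $\sigma>1$, which forces $\pi_*=0$ by Step 1.

*Step 5: the register equals its word.* The direction $y=w^a-z^a\ge0$ is feasible. We have $\nabla P\cdot y=-2P(z)\le0$. Since $\kappa_a=0$, equation (5) and (A1) give $\partial_uG\le-\varepsilon$ for every $u\in U_a$. Thus $0\le\nabla H\cdot y\le-\varepsilon\|y\|_1$, and $x=x_{w^a}$. □

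**Lemma A.3.** *Let $w\in W_a$. Every inward derivative of $H$ at $x_w$ is either zero or at least $\varepsilon$. It is zero exactly for $\pi_*$ and for those labels $u\in U_j$, $j\ne a$, that satisfy both of the following:*

- *$u$ conflicts with no label of $w$;*
- *$u$ is not a scale label, or $j=a^+$.*

*Proof.* All squares in the penalty of (2) have zero gradient at $x_w$. For $u\in w$, the inward derivative is $-\partial_uG\ge\varepsilon$, as in Step 5. For $u\in U_a\setminus w$, it is at least $K-1-\varepsilon$. It is $\varepsilon-\ell_a\ge3$ for $\pi_a$, at least $4$ for the other $\pi_j$, and zero for $\pi_*$. For $u\in U_j$ with $j\ne a$, it equals
$$K\,|\{v\in w:v\sim u\}|+3\varepsilon\,\mathbb 1\{u\text{ is a scale label and }j\ne a^+\}.\qquad\square$$

**Lemma A.4.** *For $w\in W_a$, the vertex $x_w$ is a local minimum of $H$ if and only if no word $w'\in W_{a^+}$ compatible with $w$ has $r_{a^+}(w')<0$. In that case it is strict.*

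*Proof.* For a compatible word $w'\in W_{a^+}$,
$$H(x_w+\tau w')-H(x_w)=\varepsilon r_{a^+}(w')\tau^2 .$$
This proves necessity.

Assume that no such word has $r_{a^+}(w')<0$, and let $Q$ be the homogeneous quadratic part of $H$. Let $d\ne0$ be a feasible direction with $\nabla H(x_w)\cdot d=0$. Then $d\ge0$, and $d$ is supported on the coordinates with zero derivative listed in Lemma A.3. Therefore
$$Q(d)\ge Kd_{\pi_*}^2+\sum_{j\ne a}\big[KP_j(d^j)+\varepsilon t_j(d)r_j(d)\big].$$

Suppose that $h=\|d^j\|_\infty>0$ and that the $j$th bracket is nonpositive. Then $P_j(d^j)\le\varepsilon h^2/K$, and Lemma A.1 gives a word $w'$ with $\|d^j-hw'\|_\infty\le\theta h$. Every label of $w'$, including the scale label, lies in the support of $d$. By Lemma A.3, $j=a^+$ and $w'$ is compatible with $w$. Now (A2) gives $r_j(d)\ge(\varepsilon-\theta)h>0$, so the bracket is positive, a contradiction. Hence $Q(d)>0$.

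If $x_w$ were not a strict local minimum, there would be feasible points $x_w+\tau_id_i$, with $\tau_i\downarrow0$ and $\|d_i\|=1$, such that
$$\nabla H(x_w)\cdot d_i+\tau_iQ(d_i)\le0 .$$
The first term is nonnegative, so $Q(d_i)\le0$. Any limit point $d$ of the $d_i$ is a nonzero feasible direction with $\nabla H(x_w)\cdot d=0$ and $Q(d)\le0$. We have just excluded this. □

### A.3 ENCODING CIRCUITS

A register *encodes* a circuit as follows. Besides its scale label, it has:

- a block of $m_i$ labels for each variable of each input assignment;
- a block of two labels for each further input bit;
- a block for each gate, whose at most four labels are the possible values of the gate's inputs.

Every wire belongs to one block, and each label of that block determines the wire's value. A gate label conflicts with a label in the block of one of its input wires when the two give that wire different values. By induction over the gates, the words correspond bijectively to the inputs of the circuit. The number of labels is linear in the circuit size.

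With $q=\max_j|U_j|$, put
$$M=\max\{\|c\|_\infty,\delta\},\qquad \beta=\frac1{20qM},\qquad \varepsilon=\frac{\beta\delta}{6|J|}\le\frac1{120q|J|}.$$
The *energy form* of an encoded copy of the feature circuit gives coefficient $\beta c_\alpha$ to each label in the block of $\phi_\alpha$ that sets this wire to one. A label sets at most one wire of its own block to one. The coefficients are therefore at most $1/(20q)$ in absolute value. On a word, the form equals $\beta\mathcal E$ of the corresponding assignment. In particular, $|\beta\mathcal E|\le1/20$.

Let $b_j(z)=\sum_{\text{blocks }B\subseteq U_j}(z(B)-t_j)$. This form vanishes on words, has coefficient one on each non-scale label, and satisfies $\|b_j\|_1\le2q$. We always take
$$e_j=\mathsf E_j-\frac{b_j}{5q}+o_jt_j,\qquad 0\le o_j\le\tfrac12, \tag{8}$$
where $\mathsf E_j$ is an energy form or zero. Then $\|e_j\|_1\le\frac1{20}+\frac25+\frac12<1$, and each non-scale coefficient is at most $-3/(20q)\le-2\varepsilon$. Thus $e_j$ satisfies (A1).

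### A.4 PROOF OF THEOREM 4.1

*Construction.* Take $J=\{0,1,2\}$ with $j^+=j+1\bmod3$, so that $\beta\delta=18\varepsilon$.

Registers $0$ and $2$ encode the feature circuit. Their words are $w_0(s)$ and $w_2(s)$, and their energy forms are $\mathsf E_0$ and $\mathsf E_2$.

Register $1$ encodes the verifier on $(v_s,v_{s'},y)$, together with feature circuits on $v_s$ and $v_{s'}$. Let $\mathsf E_1^-$ and $\mathsf E_1$ be the energy forms for $s$ and $s'$, respectively. Labels that set the verifier's output to zero conflict with the scale label. The words $w_1(s,s',y)$ therefore correspond to the accepted inputs.

We *link* two stored assignments by declaring labels for different states of the same variable to be in conflict. Link register $0$ to the first assignment of register $1$, the second assignment of register $1$ to register $2$, and register $2$ to register $0$. Use (8) with $(o_0,o_1,o_2)=(0,12\varepsilon,6\varepsilon)$, and set
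$$r_0=-t_0,\qquad r_1=\mathsf E_1-\mathsf E_1^-+\varepsilon t_1,\qquad r_2=-t_2 .$$

*Admissibility.* The forms $r_j$ have norm at most one, so (A1) holds. We have
$$r_1(w_1(s,s',y))=\beta\big(\mathcal E(s')-\mathcal E(s)\big)+\varepsilon .$$
This is at least $\varepsilon$ for a non-improving move and at most $-17\varepsilon$ for an improving move. Since $r_0=r_2=-1$ on words, (A2) holds. For an improving move, $\beta\mathcal E(s')+12\varepsilon\le\beta\mathcal E(s)-6\varepsilon$, which is (A3) for $j=0$. For $j=1,2$, compatible words read the same assignment and the offset drops by $6\varepsilon$.

*Local minima.* Define
$$\iota(s)=x_{w_0(s)},\qquad \mathcal H=(H+4+\varepsilon)/\beta,$$
listing the assignment blocks of register $0$ first. Then $\mathcal H(\iota(s))=\mathcal E(s)$ and $D=O(g)$. All coefficients are explicit, so the construction takes polynomial time for rational data.

By Lemma A.2, only $x_\emptyset$ and the vertices $x_w$ can be local minima. The first is excluded because $H(x_\emptyset+\tau w_0(s))-H(x_\emptyset)=-\varepsilon\tau^2$. The word $w_1(s,s',y)$ is compatible with $w_2(s')$, and $w_2(s)$ is compatible with $w_0(s)$. Lemma A.4 therefore excludes all words of registers $1$ and $2$.

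The words of register $1$ compatible with $w_0(s)$ describe exactly the moves from $s$. By Lemma A.4, $\iota(s)$ is a local minimum if and only if $s\in\operatorname{loc}_{\mathcal N}(\mathcal E)$, and it is then strict. This proves (3).

*Upper bound on barriers.* For compatible words $w\in W_j$ and $w'\in W_{j^+}$, join $x_w$ to $x_{w'}$ by three segments. First raise $z^{j^+}$ from $0$ to $w'$, then transfer the pointer from $j$ to $j^+$, and then lower $z^j$ to $0$. For a move $s'\in\mathcal N(s)$ with witness $y$, concatenate these paths along
$$w_0(s),\quad w_1(s,s',y),\quad w_2(s'),\quad w_0(s').$$
Put $\lambda=\max\{\mathcal E(s),\mathcal E(s')\}$. Throughout the path, $P=0$ and $\sigma=1$. Any register with $\pi_j>0$ holds a full word, so $\ell_j\le\beta\lambda-4+15\varepsilon$. The terms $\varepsilon\pi_j(1-\pi_j)$ total at most $\varepsilon/2$, and the terms $\varepsilon t_jr_j$ total at most $\varepsilon$. Hence $\mathcal H\le\lambda+18\varepsilon/\beta=\lambda+\delta$ on the path. Concatenating such paths and their reversals gives $B_{\mathcal H}\le B_{\mathcal N}+\delta$.

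*Lower bound on barriers.* Take a path from $\iota(s)$ to $\iota(s')$ on which $\mathcal H$ has maximum $\lambda$. We show that $B_{\mathcal N}(s,s')\le\lambda+\delta$. This is immediate if $\lambda\ge\max\mathcal E$, since the barrier is finite. We may therefore assume $|\beta\lambda|\le1/20$. At every point of the path,
$$K\big[P+(\sigma-1)^2\big]+\sum_j\pi_j\ell_j\le\beta\lambda-4+2\varepsilon<-3 .$$
Since $\ell_j\ge-5$, we obtain $P\le12/K$ and $\sigma\le1+\theta$. Also $\min_j\ell_j<0$, so
$$\sum_j\pi_j\ell_j\ge(1+\theta)\min_j\ell_j\ge\min_j\ell_j-5\theta .$$
Call register $j$ *low* if $\ell_j<\beta\lambda-4+3\varepsilon$. By the last two displays, every point of the path has a low register.

A low register has $3-8t_j\le\ell_j<-3$, so $h=\|z^j\|_\infty>3/4$ and $P_j\le12/K\le(\theta h/2q)^2$. Lemma A.1 gives a word $w$ with $\|z^j-hw\|_\infty\le\theta h$. It consists of the labels with $z_u>1/2$, and all other labels of the register have $z_u\le\theta$. Moreover,
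$$\ell_j\ge4+h\big(e_j(w)-8\big)-9\theta\ge e_j(w)-4-9\theta .$$
The assignment that $\mathsf E_j$ reads from $w$ thus has energy at most $\lambda+4\varepsilon/\beta\le\lambda+\delta$.

The words of two low registers are compatible, because $P<1/4$. By the links, the assignments read from them are equal or adjacent. Each point of the path therefore determines one connected component of the adjacency graph on $\{\mathcal E\le\lambda+\delta\}$. A low register remains low, with the same word, at nearby points of the path. The component is thus locally constant, and hence constant. At the endpoints it contains $s$ and $s'$, which proves (4). □

## B FIRST-ORDER CERTIFICATES

We evaluate the pivot rule one gate at a time, so that each word forces the next. A small linear term then removes the zero derivatives. We first control the effect of that term.

**Lemma B.1.** *Let $H$ be quadratic and $F$ linear. There is $\mu_0\in(0,1]$ such that, for $0<\mu<\mu_0$, every second-order point of $H+\mu F$ on the cube lies within sup-norm distance $\mu/\mu_0$ of a second-order point of $H$. For rational data, such a $\mu_0$ is computable in polynomial time.*

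*Proof.* Consider a face $\Phi$ of the cube along which the Hessian is positive semidefinite. Let $\Pi_\Phi$ be the set of $(x,\mu)\in\Phi\times[0,1]$ such that $\partial_u(H+\mu F)(x)$ is nonnegative, nonpositive, or zero, according as coordinate $u$ is fixed at $0$, fixed at $1$, or free in $\Phi$. This set is a polytope. A point $x$ is a second-order point of $H+\mu F$ exactly when $(x,\mu)$ lies in some $\Pi_\Phi$.

Let $\mu_0\in(0,1]$ be a lower bound on the positive $\mu$-coordinates of the vertices of these finitely many polytopes. For rational data, Cramer's rule gives such a bound of polynomial bit length, depending only on the input length.

Write $(x,\mu)\in\Pi_\Phi$ as a convex combination of vertices. Those with positive last coordinate have total weight at most $\mu/\mu_0<1$. Deleting them and renormalizing gives a point $(\bar x,0)\in\Pi_\Phi$ with $\|x-\bar x\|_\infty\le\mu/\mu_0$. □

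*Proof of **Theorem 5.1**.*

*Construction.* Extend the feature circuit on $v_s$ by the pivot rule, a second feature circuit on $v_{\nu(s)}$, and gates computing the flag $\mathbb 1\{\nu(s)=s\}$. List the added gates in topological order. Their number is $L=O(g)$, and by padding we may assume $L\ge2$.

Take $J=\{-2,-1,0,\dots,L\}$, with $j^+=j+1$ for $j<L$ and $L^+=0$. Registers $-2$ and $-1$ have only a scale label. For $j\ge0$, register $j$ encodes the first feature circuit and the first $j$ added gates. It has one word $w_j(s)$ for each assignment. Fix an assignment $s^\circ$, and add the following conflicts between registers.

1. The label of register $-1$ conflicts with all labels of $U_0\setminus w_0(s^\circ)$.
2. For $0\le j<L$, unequal labels of corresponding blocks in registers $j$ and $j+1$ conflict. A label of the new gate in register $j+1$ also conflicts with the labels of register $j$ that give one of its input wires a different value.
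3. The label of register $0$ for state $b$ of variable $i$ conflicts with the labels of register $L$ that set output wire $(i,b)$ of the pivot rule to zero. Unequal labels of corresponding gates in register $0$ and in the second feature circuit of register $L$ conflict.
4. The scale label of register $0$ conflicts with the labels of register $L$ that set the flag to one.

Call $w_L(s)$ *terminal* if $s\in\operatorname{loc}_{\mathcal N}(\mathcal E)$. A terminal word conflicts with the scale label of its successor register. Every other word $w\in W_a$ has a unique compatible word $w'\in W_{a^+}$, and every label of $U_{a^+}\setminus w'$ conflicts with a label of $w$. For a nonterminal word $w_L(s)$, this word is $w_0(\nu(s))$.

Set $r_j=-t_j$ for all $j$. For $j\ge0$, use (8) with the energy form of the first feature circuit and $o_j=6\varepsilon(L-j)\le1/20$. Set $e_{-1}=t_{-1}/4$ and $e_{-2}=t_{-2}/2$.

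Conditions (A1) and (A2) hold. For (A3), the readout drops by at least $1/4-1/10\ge6\varepsilon$ when leaving register $-2$ or $-1$. It drops by $6\varepsilon$ when leaving a register $0\le j<L$, and by at least $\beta\delta-6\varepsilon L=18\varepsilon$ when leaving register $L$. The system is therefore admissible, and it has $O(g^2)$ variables.

*The linear term.* Define
$$F=\pi_*+\sum_{j\in J}(b_j-t_j),\qquad H_\mu=H+\mu F .$$
The coefficient of $F$ is one on $\pi_*$ and on each non-scale label. All its coefficients are at most $q$ in absolute value, and $F(w)=-1$ for every word $w$. Let $\Lambda$ be the largest absolute row sum of the Hessian of $H$. With $\mu_0$ from Lemma B.1, choose $\mu>0$ such that
$$\mu/\mu_0\le\tfrac12,\qquad \Lambda\mu/\mu_0+q\mu<\varepsilon . \tag{9}$$

Let $x$ be a second-order point of $H_\mu$. By Lemmas B.1 and A.2, it is within $\mu/\mu_0$ of a vertex $\bar x$ equal to $x_\emptyset$ or to some $x_w$. Suppose that a coordinate has inward derivative at least $\varepsilon$ for $H$ at $\bar x$. By (9), the corresponding partial derivative of $H_\mu$ at $x$ has the same strict sign as that of $H$ at $\bar x$. The KKT conditions then force $x$ and $\bar x$ to agree in that coordinate.

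*The case $\bar x=x_\emptyset$.* Each $\pi_j$ with $j\in J$ has inward derivative $4+\varepsilon$ at $\bar x$, so it vanishes at $x$. The penalty does not involve $t_{-2}$, and hence
$$\partial_{t_{-2}}H_\mu=-2\varepsilon t_{-2}-\mu<0 .$$
Since $t_{-2}\le1/2$, this contradicts the KKT conditions.

*The case $\bar x=x_w$, with $w\in W_a$.* By Lemma A.3, the point $x$ has $z^a=w$, $\pi_a=1$, and $\pi_j=0$ for $j\in J\setminus\{a\}$. All labels conflicting with $w$ vanish, and $t_j=0$ for $j\notin\{a,a^+\}$. Further, $\partial_{\pi_*}H_\mu=2K\pi_*+\mu>0$, so $\pi_*=0$. In any register $j\ne a$ with $t_j=0$, each non-scale label has derivative at least $\mu$, so the whole register vanishes.

If $w$ is terminal, then also $t_{a^+}=0$, and $x=x_w$. Otherwise, $z^{a^+}$ is supported in the unique compatible word $w'$, and its coordinates are at most $1/2$. The direction $w'$ is feasible, and $P$ is constant along it. Since $\pi_{a^+}=\kappa_{a^+}=0$, equation (5) gives
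$$\nabla H_\mu(x)\cdot w'=-2\varepsilon t_{a^+}-\mu<0,$$
a contradiction. Thus every second-order point of $H_\mu$ is $x_w$ for a terminal word $w$.

*Terminal words.* Let $w$ be terminal. By Lemma A.3, the inward derivatives of $H$ at $x_w$ vanish only for $\pi_*$ and for non-scale labels whose coordinate is zero. Adding $\mu F$ raises these derivatives to $\mu$. All other inward derivatives remain at least $\varepsilon-q\mu>0$. Hence $x_w$ is a strict local minimum of $H_\mu$.

The theorem follows with $\iota(s)=x_{w_L(s)}$ and $\mathcal H=(H_\mu+4+\varepsilon+\mu)/\beta$, listing the assignment blocks of register $L$ first. For rational data, Lemma B.1 and (9) give $\mu$ in polynomial time. □

## C LIMITS OF QUADRATIC RELAXATIONS

*Proof of **Proposition 4.2**.* Let
$$\mathcal E(x)=x_1+x_2+x_3+x_4-2x_1x_2-x_1x_3-2x_2x_3-2x_1x_4-2x_2x_4+5x_3x_4 .$$
By uniqueness of multilinear interpolation, a quadratic that agrees with $\mathcal E$ on $\{0,1\}^4$ has the form $\mathcal E(x)+\sum_i\rho_ix_i(1-x_i)$ with real $\rho_i$. At a vertex, its inward derivative in coordinate $i$ is $\rho_i$ plus the energy change from flipping $x_i$.

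The assignment $0000$ has energy $0$. Assignments of weight one have energy $1$, and those of weight two have energy $0$, $1$, or $7$. So $0000$ is a radius-two local minimum. For it to be a continuous local minimum, we need $\rho_i\ge-1$ for all $i$.

At $1110$, the energy is $-2$, and the four flips change it by $2,3,2,2$. All inward derivatives are then at least one, so $1110$ is a strict continuous local minimum. It is not a radius-two local minimum, since $\mathcal E(1101)=-3$. □

*Proof of **Proposition 4.3**.* We use two published facts.

- A point $x$ is a local minimum of a quadratic $f$ on a polyhedron if and only if it is a KKT point and $d^\top\nabla^2f\,d\ge0$ for every feasible direction $d$ with $\nabla f(x)\cdot d=0$ (Contesse, 1980).
- A rational quadratic on a nonempty rational polytope has a global minimizer of polynomial bit length (Vavasis, 1990).

By (3) and the first fact, $s\notin\operatorname{loc}_{\mathcal N}(\mathcal E)$ exactly when $\iota(s)$ has a negative inward derivative, or a feasible direction with zero derivative and negative curvature. In the latter case, apply the second fact to the Hessian form on the cone of feasible directions with zero derivative, intersected with $[-1,1]^D$. This gives such a direction of polynomial bit length. The statement $s\notin\operatorname{loc}_{\mathcal N}(\mathcal E)$ therefore has certificates that can be checked in polynomial time.

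Put $\mathcal N'(s)=\mathbb H$ when a certificate exists, and $\mathcal N'(s)=\emptyset$ otherwise. This neighborhood has a verifier of polynomial size. Every $s\notin\operatorname{loc}_{\mathcal N}(\mathcal E)$ admits an assignment of lower energy, so $\operatorname{loc}_{\mathcal N'}(\mathcal E)=\operatorname{loc}_{\mathcal N}(\mathcal E)$. □
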